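# Coverage-Based Prime Implicant Explanations under Numerical Constraints: A Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A coverage-based prime implicant explanation is a sufficient reason for a prediction that is as general as the domain theory permits. For tree-based models over independent attributes, one can be found with linearly many implicant tests. We determine which constraints between numerical attributes preserve this bound. Theories are built from linear comparisons $A\le aA'+b$ with $a>0$ and from an arbitrary language of closed relations over the reals. Six closure properties divide these languages into three cases. In the first, linearly many tests always suffice. In the second, which includes linear equations, they suffice for almost all thresholds, although exponentially many are needed in the worst case. In the third, exponentially many are needed even after the thresholds are perturbed. For finite languages of closed semilinear relations, we also classify the computational complexity. In the easy situations, finding an explanation takes polynomial time for decision trees and is in $\mathrm{FP}^{\mathrm{NP}}$ for tree ensembles. In the hard ones, it is NP-hard and $\Sigma_2^p$-hard, respectively.

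## 1 Introduction

Formal approaches to explainable AI justify a prediction by a set of characteristics of the instance that logically forces it. When the attributes are linked by a domain theory, one such set can imply another without containing it. Subset-minimality is then too weak to guarantee generality.

*Coverage-based prime implicant explanations* (CPI-Xps) were introduced for this reason [Cooper and Amgoud, 2023]. They are the abductive explanations that cover a maximal set of feasible instances. Under arbitrary constraints on finite domains, recognising one is $\Pi_2^p$-complete, and finding one is in $\mathrm{FP}^{\Sigma_2^p}$ [Cooper and Amgoud, 2023].

The situation is better for the theory that comes with a tree-based model, which orders the thresholds of each numerical attribute and makes the values of each categorical attribute exclusive. For that theory, [Audemard *et al.*, 2026] give a greedy algorithm using linearly many implicant tests, and they ask which other theories allow such a procedure. Enumeration under the ordering of thresholds has since been studied in [Amadori *et al.*, 2026]. Neither work allows a constraint between two attributes, such as a total being the sum of its parts. Richer propositional theories are considered in [Audemard *et al.*, 2024], but for other notions of explanation.

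In this paper, we *classify all languages of closed constraints over numerical attributes*, assuming that linear comparisons between two attributes are always available. A linear number of implicant tests suffices on all inputs exactly for three classes of languages, which we call of *median type*. It suffices for almost all thresholds exactly for those classes and three more, which we call of *convex type*. In all remaining situations, the number is exponential. For finite semilinear languages, the same boundaries separate polynomial time from NP-hardness for decision trees, and $\mathrm{FP}^{\mathrm{NP}}$ from $\Sigma_2^p$-hardness for ensembles. For example, linear equations make explaining a random forest $\Sigma_2^p$-hard. An arbitrarily small random perturbation of the thresholds removes this hardness with high probability, but it no longer does so if Boolean attributes may enter the equations.

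Our lower bounds concern *finding any one* CPI-Xp. They do not follow from the hardness of recognition, because a search algorithm may generalise the attributes in an order that avoids the difficult candidates. We construct models in which every order meets the difficulty.

Classification by constraint language goes back to [Schaefer, 1978], and the study of perturbed inputs follows [Spielman and Teng, 2004]. Over the reals, the closest results concern satisfiability: essential convexity governs the semilinear expansions of linear programming [Bodirsky *et al.*, 2012], and median-closed semilinear constraints are maximally tractable [Bodirsky and Mamino, 2018]. We borrow from the first paper the idea of extracting a gap from a non-convex relation, and we use the algorithm of the second.

Section 2 fixes the setting. Section 3 presents the algorithm. Section 4 gives the lower bounds and the classification (Theorems 1 and 2). All proofs are in the appendix.

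## 2 Formal Preliminaries

**Theories and tree-based models.** An *instance* is a vector $\boldsymbol x\in\mathbb R^n$ giving values to attributes $A_1,\dots,A_n$. A *language* $\Gamma$ is any set of topologically closed relations $R\subseteq\mathbb R^k$, of arbitrary arities. A *$\Gamma$-theory* $\Sigma$ is a finite conjunction of

- constraints $R(A_{i_1},\dots,A_{i_k})$ with $R\in\Gamma$, and
- *comparisons* $A\le aA'+b$ with $a>0$.

Attributes may be repeated, so comparisons express the bounds $A\le b$ and $A\ge b$, as well as the equations $A=aA'+b$. A *model* of $\Sigma$ is an instance satisfying it. A relation is *definable* if it is a projection of the set of models of a $\Gamma$-theory.

A language is *semilinear* if it is finite and each of its relations is a finite union of rational polyhedra. Statements about running time concern a fixed semilinear language and rational inputs.

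A *condition* has the form $A>\theta$ or $A\ge\theta$, where $\theta$ is its *threshold*. A *literal* is a condition or its negation, hence a lower or an upper bound. A *decision tree* has conditions at its internal nodes and classes $0,1$ at its leaves. A *random forest* returns $1$ when a strict majority of its trees do. A *boosted tree* is a family of trees with numerical leaves, and returns $1$ when the leaves reached have a positive sum.

Given such a classifier $f$, let $\mathcal B$ be the set of conditions occurring in it, and let $m=|\mathcal B|$. The theory may involve attributes that $f$ does not test. A truth assignment to $\mathcal B$ is *realised* if some model of $\Sigma$ induces it.

**Abductive explanations.** Let $\boldsymbol x$ be a model of $\Sigma$, and let $t_{\boldsymbol x}$ be the set of the $m$ literals over $\mathcal B$ that it satisfies. The *coverage* $\mathrm{cov}(t)$ of $t\subseteq t_{\boldsymbol x}$ is the set of models of $\Sigma$ satisfying $t$.

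**Definition 1** [Cooper and Amgoud, 2023; Audemard *et al.*, 2026]**.** *A set $t\subseteq t_{\boldsymbol x}$ is*

- *an* abductive explanation (wAXpc) *if $f$ is constant on $\mathrm{cov}(t)$;*
- *a* CPI-Xp *if it is a wAXpc and no wAXpc has a strictly larger coverage, for inclusion;*
- *a* minimal CPI-Xp (mCPI-Xp) *if it is a CPI-Xp and no proper subset of it is one.*

An *implicant test* $\mathbf{imp}(t)$ decides whether $t$ is a wAXpc. A *consistency test* decides whether a conjunction of literals is consistent with $\Sigma$. It does not involve $f$.

**Example 1.** *Let $A_1$ be a salary, $A_2$ the other income and $A_3$ the total, with*
$$\Sigma=(A_3=A_1+A_2)\wedge(A_1\ge0)\wedge(A_2\ge0).$$
*Take $B_1=(A_1>30)$, $B_2=(A_2>20)$, $B_3=(A_3>40)$ and $f\equiv B_3\vee(B_1\wedge B_2)$. For $\boldsymbol x=(35,25,60)$, both $\{B_1,B_2\}$ and $\{B_3\}$ are subset-minimal wAXpcs. The first implies the second modulo $\Sigma$, and only $\{B_3\}$ is a CPI-Xp.*

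**Types of languages.** For real vectors, $\vee$, $\wedge$ and $\mathrm{med}$ denote the coordinatewise maximum, minimum and median, and $p^+=p\vee0$. For $\lambda,\mu\in[0,1]$, put
$$g_{\lambda,\mu}(p,q)=p+\lambda(q-p)^+-\mu(p-q)^+ .$$
This operation moves from $p$ towards $q$, by a fraction $\lambda$ on the increasing coordinates and a fraction $\mu$ on the decreasing ones. An operation *preserves* a relation if it maps points of the relation to points of the relation.

**Definition 2.** *$\Gamma$ is of* median type *if one of the first three rows of Table 1 preserves all its relations. It is of* convex type *if one of the last three rows does.*

| Operations | Examples of preserved constraints |
|---|---|
| $\mathrm{med}(p,q,r)$ | two-variable linear inequalities; disjunctions of two weak bounds; closed domains such as $\{0,1\}$ or $\mathbb Z$ |
| $p\vee(q\wedge r)$ | upward closed constraints such as $A_1+A_2+A_3\ge1$; closed domains |
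| $p\wedge(q\vee r)$ | downward closed constraints such as budgets; closed domains |
| all $g_{\lambda,\lambda}$ | convex constraints, including linear equations |
| all $g_{\lambda,0}$ | $A_3\le A_1+A_2$; upward closed constraints |
| all $g_{0,\lambda}$ | $A_3\ge A_1+A_2$; downward closed constraints |

Table 1: The six closure properties.

Every row preserves comparisons. A row that preserves $\Gamma$ therefore preserves the set of models of every $\Gamma$-theory. With one-hot encoding of categorical attributes, the theories of [Audemard *et al.*, 2026] belong to the first row.

## 3 Computing CPI-Xps

A greedy algorithm must be able to reach the most specific generalisations of its current explanation. These are described by the smallest ways of violating it. For $t\subseteq t_{\boldsymbol x}$ and a model $\boldsymbol y$, let $\mathrm{viol}(t,\boldsymbol y)$ be the set of literals of $t$ that $\boldsymbol y$ falsifies.

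**Definition 3.** *An* exit *of $t$ is an inclusion-minimal nonempty set of the form $\mathrm{viol}(t,\boldsymbol y)$. The theory $\Sigma$ is* gradual *for $\mathcal B$ if, for every model $\boldsymbol x$ and every $t\subseteq t_{\boldsymbol x}$, the literals in each exit of $t$ are equivalent modulo $\Sigma$.*

This property is akin to well-gradedness of set families [Doignon and Falmagne, 1997]. Algorithm 1 uses it to adapt the greedy scheme of [Audemard *et al.*, 2026]. We write $\ell_S$ for a fixed member of a class $S$ of equivalent literals.

**Algorithm 1** CPI-Xp-NUM

**Require:** a theory $\Sigma$, a model $\boldsymbol x$ of $\Sigma$, a classifier $f$ over $\mathcal B$.
**Ensure:** an mCPI-Xp, or *fail*.

```
t ← t_x ;  cx ← ∅
K ← the classes of t_x under equivalence modulo Σ
while some S ∈ K makes Σ ∧ (t \ S) ∧ ¬ℓ_S consistent do
    K ← K \ {S}
    if imp(t \ S) then t ← t \ S
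    else cx ← cx ∪ {ℓ_S}
if Σ ∧ cx entails t then return cx
else return fail
```

**Example 2** (Example 1, continued)**.** *The three classes are singletons. At first $B_3$ cannot be selected, since $B_1\wedge B_2$ entails it. Suppose $B_1$ is selected; it is removed. Now $B_3$ can be selected, and it enters $cx$ because $\{B_2\}$ is not a wAXpc. Finally $B_2$ is removed and $\{B_3\}$ is returned.*

**Proposition 1.** *Algorithm 1 makes at most $m$ implicant tests and $O(m^2)$ consistency tests. Any set that it returns is an mCPI-Xp. It does not fail when $\Sigma$ is gradual for $\mathcal B$.*

The two types of languages yield graduality for different reasons. Median-type operations intersect violations. Convex-type operations join any two models by a monotone path, which generically crosses the thresholds one at a time.

**Proposition 2.** *If $\Gamma$ is of median type, every $\Gamma$-theory is gradual for every set of conditions.*

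**Proposition 3.** *Let $\Gamma$ be of convex type. Fix a $\Gamma$-theory $\Sigma$, and fix $m$ conditions except for their thresholds $\theta\in\mathbb R^m$. Then $\Sigma$ is gradual for all $\theta$ outside a set of Lebesgue measure zero.*

For semilinear languages, polynomially many random bits suffice to avoid the exceptional set.

**Proposition 4.** *For every semilinear $\Gamma$ of convex type there is an integer $\kappa$ with the following property. Consider an input of size $s$, an integer $k\ge1$ and a rational $\varepsilon>0$, and put $N=2^{\kappa s+k}$. Add to the threshold of each condition an independent uniform element of $\{\varepsilon/N,2\varepsilon/N,\dots,\varepsilon\}$. Then $\Sigma$ is gradual for the new conditions with probability at least $1-2^{-k}$.*

The explanation obtained in this way is an exact mCPI-Xp of the *perturbed* classifier. It need not be one of the original classifier.

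**Proposition 5.** *If $\Gamma$ is semilinear and of median or convex type, consistency tests can be performed in polynomial time.*

## 4 Lower Bounds and Classification

Exceptional thresholds do occur for convex theories.

**Example 3** (Example 1, continued)**.** *Set the three thresholds to $0$. The realised assignments are then those satisfying $B_3\Leftrightarrow(B_1\vee B_2)$. For $\boldsymbol x=(0,0,0)$, the exits of $t_{\boldsymbol x}$ are $\{\overline{B_1},\overline{B_3}\}$ and $\{\overline{B_2},\overline{B_3}\}$. Giving up $\overline{B_3}$ requires a choice between the other two literals.*

This obstruction appears in every language that is not of median type. If the language is not of convex type either, the obstruction can be made insensitive to the thresholds.

**Proposition 6.** *If $\Gamma$ is not of median type, there is a relation $Q\subseteq[0,1]^3$ such that*

- *$Q$ or $-Q$ is definable;*
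- *$Q$ contains $(0,0,0)$, $(1,1,0)$, $(1,0,1)$ and $(1,1,1)$;*
- *every $(c,u,v)\in Q$ satisfies $c>0\Leftrightarrow(u>0\text{ or }v>0)$.*

**Proposition 7.** *If $\Gamma$ is not of convex type, the set $\{0,1\}$ is definable.*

In both propositions, rational constants suffice when $\Gamma$ is semilinear.

**Definition 4.** *A* star *consists of a condition $c$, its* centre*, and pairs of conditions $(u_1,v_1),\dots,(u_L,v_L)$. We call $\Sigma$ a* star theory *if $\mathcal B$ is partitioned into stars and the realised assignments are exactly those satisfying $c\Leftrightarrow(u_h\vee v_h)$ for every pair of every star.*

**Proposition 8.** *Consider star theories, given by their stars, and an instance that makes all conditions false.*

1. *For a single star with $L\ge1$ pairs, any deterministic algorithm that finds a CPI-Xp and accesses $f$ only through implicant tests needs at least $2^L$ tests on some decision tree.*
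2. *Finding a CPI-Xp is NP-hard for decision trees.*
3. *Finding a CPI-Xp is $\Sigma_2^p$-hard for random forests and for boosted trees.*

In items 2 and 3, each star proposes a solution to a hard problem, and the other stars trigger checks on that proposal. A correct proposal can be added to any explanation, whatever choices were made earlier. Conversely, once all stars have been generalised, some proposal must be correct.

Combining the propositions gives the classification.

**Theorem 1.** *Let $\Gamma$ be any language of closed relations, with comparisons allowed in $\Gamma$-theories.*

1. *If $\Gamma$ is of median type, Algorithm 1 returns an mCPI-Xp after at most $m$ implicant tests on every input.*
2. *If $\Gamma$ is of convex type but not of median type, the same holds for every $\Gamma$-theory and almost all thresholds. However, for every odd $m\ge3$, there are a $\Gamma$-theory, $m$ conditions and an instance for which finding a CPI-Xp deterministically, with access to $f$ only through implicant tests, takes at least $2^{(m-1)/2}$ tests in the worst case.*
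3. *If $\Gamma$ is of neither type, this lower bound holds, with a fixed theory and instance for each such $m$, throughout an open cube of threshold vectors of side $1$.*

**Theorem 2.** *If $\Gamma$ is moreover semilinear, finding a CPI-Xp has the complexity shown in Table 2. The upper bounds also hold for mCPI-Xps.*

| Type of $\Gamma$ | Decision trees | Decision trees, perturbed | Ensembles | Ensembles, perturbed |
|---|---|---|---|---|
| median | FP | FP | $\mathrm{FP}^{\mathrm{NP}}$ | $\mathrm{FP}^{\mathrm{NP}}$ |
| convex, not median | NP-hard | FP | $\Sigma_2^p$-hard | $\mathrm{FP}^{\mathrm{NP}}$ |
| neither | NP-hard | NP-hard | $\Sigma_2^p$-hard | $\Sigma_2^p$-hard |

Table 2: Ensembles are random forests or boosted trees. In the middle row, the perturbation is that of Proposition 4, and the algorithm reports failure with probability at most $2^{-k}$. In the last row, each threshold may be moved by any amount below $1/2$.

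For instance, the language consisting of $A_3=A_1+A_2$ lies in the middle row. Adding the domain $\{0,1\}$ moves it to the last row. The relations $A_2=|A_1|$ and $A_3=\max(A_1,A_2)$ each lie in the last row on their own.

## 5 Conclusion

For closed constraints on numerical attributes, in the presence of comparisons, six closure properties account for all the languages in which CPI-Xps can be found with few implicant tests. Three of them work for all thresholds and three for generic thresholds. A single greedy algorithm handles all six.

The classification leaves open the languages in which comparisons are forbidden and those containing relations that are not closed. We have also not evaluated the algorithm experimentally. It would be useful to know how often learned thresholds are exceptional, which the final test of Algorithm 1 detects whenever it affects the result.

## Appendix: Proofs

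Negating all attributes maps comparisons to comparisons and literals to literals. It exchanges rows 2 and 3 of Table 1, and rows 5 and 6. We refer to this as *mirror symmetry*.

### Proof of Proposition 1

Computing the classes takes $O(m^2)$ consistency tests. Each iteration removes one class from $K$ and makes one implicant test. Each evaluation of the loop condition, and the final entailment, takes at most $m$ consistency tests.

Throughout the run, $t$ is a wAXpc and a union of classes, and $cx\subseteq t$. Moreover:

- **(a)** Every literal of $t_{\boldsymbol x}\setminus t$ is falsified by some member of $\mathrm{cov}(t)$. The loop condition guarantees this when the literal is removed, and the coverage only grows afterwards.
- **(b)** Every wAXpc $t'\subseteq t$ meets each class $S$ represented in $cx$. Otherwise $t'$ would be a subset of the set whose implicant test failed when $S$ was selected.

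Suppose $cx$ is returned, so that $\mathrm{cov}(cx)=\mathrm{cov}(t)$. Let $t'$ be a wAXpc with $\mathrm{cov}(t')\supseteq\mathrm{cov}(t)$. By (a), $t'\subseteq t$. By (b), $t'$ entails $cx$ modulo $\Sigma$. The coverages are thus equal, and $cx$ is a CPI-Xp. By (b), no proper subset of $cx$ is a wAXpc.

Suppose the algorithm fails and $\Sigma$ is gradual. Some model $\boldsymbol y$ satisfies $cx$ but not $t$, so $\mathrm{viol}(t,\boldsymbol y)$ contains an exit $S=\mathrm{viol}(t,\boldsymbol z)$. This set is a union of classes, hence a single class by graduality. It is not represented in $cx$, so it is still in $K$. Then $\boldsymbol z$ witnesses the loop condition, a contradiction. ∎

### Proof of Proposition 2

Let $E=\mathrm{viol}(t,\boldsymbol y)$ be an exit of $t\subseteq t_{\boldsymbol x}$. Let $\ell\in E$, and let $\boldsymbol z$ be any model falsifying $\ell$. We construct a model $\boldsymbol w$ with
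$$\ell\in\mathrm{viol}(t,\boldsymbol w)\subseteq E\cap\mathrm{viol}(t,\boldsymbol z).$$
Minimality of $E$ then shows that $\boldsymbol z$ falsifies all of $E$, so the literals of $E$ are equivalent.

For row 1, take $\boldsymbol w=\mathrm{med}(\boldsymbol x,\boldsymbol y,\boldsymbol z)$. It falsifies a literal of $t$ exactly when both $\boldsymbol y$ and $\boldsymbol z$ do.

For row 2, suppose first that $\ell$ is an upper bound. Take $\boldsymbol w=\boldsymbol x\vee(\boldsymbol y\wedge\boldsymbol z)$. It satisfies the lower bounds of $t$, and it falsifies an upper bound of $t$ exactly when both $\boldsymbol y$ and $\boldsymbol z$ do.

Suppose now that $\ell$ is a lower bound. The model $\boldsymbol x\vee\boldsymbol y=\boldsymbol x\vee(\boldsymbol y\wedge\boldsymbol y)$ violates exactly the upper bounds in $E$. These form a proper subset of $E$, so there are none. Take $\boldsymbol w=\boldsymbol y\vee(\boldsymbol x\wedge\boldsymbol z)$. Since $\boldsymbol w\le\boldsymbol x\vee\boldsymbol y$, it satisfies the upper bounds of $t$. It falsifies a lower bound of $t$ exactly when both $\boldsymbol y$ and $\boldsymbol z$ do.

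Row 3 follows by mirror symmetry. ∎

### Proof of Proposition 3

Let $X$ be the closed set of models, and let condition $j$ test attribute $A_{i_j}$. Any $p,q\in X$ are joined in $X$ by a path that consists of at most two segments and is monotone in each coordinate. For row 4 it is the segment $[p,q]$. For row 5 it passes through $p\vee q$, and for row 6 through $p\wedge q$. Fix a countable dense set $Z\subseteq X$ and such a path for each pair of points of $Z$.

We discard two sets of threshold vectors.

First, discard $\theta$ if some point of one of these paths satisfies $A_{i_j}=\theta_j$ and $A_{i_k}=\theta_k$ with $j\ne k$. This confines $(\theta_j,\theta_k)$ to countably many segments of the plane, so the discarded set is null.

Second, for $\sigma\in\{-1,1\}^m$, consider the *closed cell* given by the inequalities $\sigma_j(A_{i_j}-\theta_j)\ge0$, and the *open cell* given by their strict versions. Discard $\theta$ if, for some $\sigma$, $X$ meets the closed cell but not the open one. For fixed $\sigma$, this set is measurable, being a $\sigma$-compact set minus an open set. If $X$ meets the closed cell at $\theta$, it meets the open cell at $\theta-\delta\sigma$ for every $\delta>0$. Each line of direction $\sigma$ therefore contains at most one vector discarded for $\sigma$. By Fubini's theorem, this set is null too.

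Take any remaining $\theta$, a model $\boldsymbol x$, a set $t\subseteq t_{\boldsymbol x}$ and an exit $E=\mathrm{viol}(t,\boldsymbol y)$. By the second exclusion and density, there are $p,q\in Z$ that lie on no threshold and induce the same assignments as $\boldsymbol x$ and $\boldsymbol y$.

Follow the path from $p$ to $q$. By monotonicity, the literals of $t\setminus E$ hold throughout. For each literal of $E$, the times at which its attribute equals its threshold form a nonempty closed interval that avoids both endpoints. The literal is true before this interval and false after it. By the first exclusion, these intervals are pairwise disjoint. Just after the earliest one, exactly one literal of $E$ is false. Minimality gives $|E|=1$. ∎

### Proof of Proposition 4

The set of models is a union of $2^{O(s)}$ polyhedra, each given by $O(s)$ inequalities. Fix one such polyhedron and one truth assignment. The pairs $(p,\theta)$ such that $p$ lies in the polyhedron and induces the assignment under $\theta$ form a convex set, given by $O(s)$ weak or strict linear inequalities. If this set is nonempty, its closure is a polyhedron with $2^{O(s)}$ faces.

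Let $C$ be the projection of the convex set on the $\theta$-space. Either $C$ lies in a hyperplane, or its boundary lies in the facets of the projected polyhedron. Each of these facets is the image of a face. Taking all polyhedra and assignments, we obtain at most $2^{\kappa s}$ hyperplanes outside which the set of realised assignments is locally constant in $\theta$.

Graduality depends only on the set of realised assignments, and it holds almost everywhere by Proposition 3. It therefore holds everywhere outside these hyperplanes. Each hyperplane contains at most a fraction $1/N$ of the grid of perturbed vectors. The union bound completes the proof. ∎

### Proof of Proposition 5

We use the following known facts.

- A feasible system of rational weak and strict linear inequalities has a solution of polynomial size. Linear programs are solvable in polynomial time, and their optima have polynomial size [Schrijver, 1986].
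- Linear real arithmetic with rational coefficients has quantifier elimination [Ferrante and Rackoff, 1975].
- Every median-closed semilinear relation is a conjunction of two-variable formulae called *bends*, which include the two-variable linear inequalities. Satisfiability of conjunctions of bends is decidable in polynomial time [Bodirsky and Mamino, 2018, Theorem 3.2 and Section 5].

By the first fact, the literals of a consistency test can be replaced by a bounded closed box of polynomial size. Let $X$ be the set of models in this box. Row 1 is covered by the third fact. In row 4 every relation is a polyhedron, and linear programming applies. By mirror symmetry, it remains to treat rows 2 and 5.

**Row 2.** For $R\in\Gamma$, let $R^\flat$ be the set of points $p$ such that, for all indices $i,j$, possibly equal, some $r^{ij}\in R$ has $r^{ij}_i\ge p_i$ and $r^{ij}_j\le p_j$. This relation is closed, is semilinear and contains $R$. For $i\ne j$, the requirement is downward closed in $p_i$ and upward closed in $p_j$. For $i=j$, it is unary. Hence $R^\flat$ is preserved by $\vee$ and $\wedge$, and so by the median.

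We claim that $p\in R$ whenever $p\in R^\flat$ and $p\ge q$ for some $q\in R$. By repeated use of the operation of row 2, $w^i=q\vee\bigwedge_j r^{ij}$ belongs to $R$. It satisfies $w^i\le p$ and $w^i_i=p_i$. Since $R$ is preserved by $\vee$, we get $p=\bigvee_i w^i\in R$.

Replace each $R$ by $R^\flat$ in the theory. If the new theory has no model in the box, $X$ is empty. Otherwise its models in the box form a compact set preserved by $\vee$, so there is a greatest one, $\boldsymbol y$. Its coordinates have polynomial size and can be found by binary search and rational reconstruction, using row 1. By the claim, $X\ne\emptyset$ if and only if $\boldsymbol y\in X$.

**Row 5.** Each $R\in\Gamma$ is preserved by $\vee$ and contains the segment between any two of its comparable points. Let $U$ be the set of points lying above some point of $R$. For $p\in U$, there is a greatest point $G(p)$ of $R$ below $p$.

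The map $G$ is nondecreasing. By quantifier elimination, it has finitely many rational affine pieces. It is also concave on each segment $[p,p']$ of $U$ with $p\le p'$, because the segment $[G(p),G(p')]$ lies in $R$. Let $\Phi_i$ be the finite set of affine functions that agree with $G_i$ on some nonempty open set. These functions are nondecreasing.

We claim that for each $p\in U\setminus R$ there are $i$ and $\varphi\in\Phi_i$ such that
$$\varphi(p)<p_i\qquad\text{and}\qquad r_i\le\varphi(r)\ \text{ for all } r\in R \text{ with } r\le p. \tag{1}$$
Choose $i$ with $G_i(p)<p_i$. There is a sequence of points $p'\ge p$ tending to $p$, around each of which $G_i$ agrees with the same $\varphi\in\Phi_i$. Every limit point of the bounded sequence $G(p')$ lies in $R$, below $p$ and above $G(p)$. Thus $G(p')\to G(p)$, and $\varphi(p)=G_i(p)<p_i$. For $r\in R$ with $r\le p$, concavity on $[r,p']$ gives $r_i=G_i(r)\le\varphi(r)$. This proves the claim. Since $\Gamma$ is fixed, membership in $U$ and property (1) are fixed formulae in $p$, which can be evaluated in polynomial time.

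Now maintain a polytope $\Pi\supseteq X$ preserved by $\vee$, initially given by the box and the comparisons. If $\Pi$ is empty, so is $X$. Otherwise compute its greatest point $\boldsymbol y$ by linear programming. If $\boldsymbol y\in X$, stop. If not, let $p$ be the tuple of values of $\boldsymbol y$ on a violated constraint $R$. If $p\notin U$, then $X$ is empty, because every point of $X$ lies below $\boldsymbol y$. Otherwise add to $\Pi$ the inequality $r_i\le\varphi(r)$ from (1), on the attributes of that constraint.

The new inequality is preserved by $\vee$, holds on $X$ and excludes $\boldsymbol y$. Each constraint can contribute only a constant number of distinct inequalities, so the process stops after linearly many rounds. ∎

### Proof of Proposition 6

A *clause* is a disjunction of inequalities $z_h(p)\ge\theta_h$, where $\theta_h$ is rational and $z_h(p)$ is a coordinate of $p$ multiplied by a *sign* $\sigma_h\in\{+1,-1\}$. It is *prime* for $R$ if it holds on $R$ and no proper subclause does. A closed relation is the intersection of its prime clauses, since every point outside it lies in an open rational box disjoint from it. So if an operation fails to preserve $R$, it fails to preserve some prime clause of $R$.

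**From clauses to gates.** Take a prime clause of some $R\in\Gamma$, with disjuncts numbered $0,\dots,r$ in any order, $r\ge1$. For each $h$, choose $p^h\in R$ that satisfies disjunct $h$ only. Let $R'$ be the intersection of $R$ with a compact box containing these points. Put
$$\eta_h=\max_{k\ne h}z_h(p^k)<\theta_h,$$
$$\omega=\min\{z_0(p): p\in R',\ z_h(p)\le\eta_h\text{ for } 1\le h\le r\}.$$
The minimum is over a compact set containing $p^0$, and the clause gives $\omega\ge\theta_0>\eta_0$. Define the *gate* as the set of $(c,u_1,\dots,u_r)\in[0,1]^{r+1}$ for which some $p\in R'$ satisfies
$$z_0(p)\le\omega-(\omega-\eta_0)\,c,\qquad z_h(p)\le\eta_h+\big(z_h(p^h)-\eta_h\big)\,u_h\quad(1\le h\le r).$$
The gate has three properties.

- It contains the origin, as witnessed by a minimiser.
- It contains every point of the cube with $c=1$ and some $u_h=1$, as witnessed by $p^h$.
- It contains no point with $c>0$ and all $u_h=0$, by the definition of $\omega$.

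In the variables $(-\sigma_0c,\sigma_1u_1,\dots,\sigma_ru_r)$, all the displayed inequalities are comparisons, so the gate is definable in those variables. We say that it has signs $(\sigma_0;\sigma_1,\dots,\sigma_r)$. Fixing some $u_h$ to $0$ gives a gate with the remaining signs and the same three properties.

**Choosing the signs.** We need a gate with signs $(-;+,+)$ or $(+;-,-)$. A prime clause with at least three disjuncts and both signs provides one directly.

Suppose there is no such clause. The median preserves all clauses with at most two disjuncts, so some prime clause has at least three. They all have the same sign, which we take to be $+$ by mirror symmetry. This gives a gate with signs $(+;+,+)$, definable in variables $(-d,u,v)$.

The operation $p\vee(q\wedge r)$ preserves clauses whose disjuncts are all positive. It also preserves clauses with one negative and at most one positive disjunct, since these are preserved by both $\vee$ and $\wedge$. As it does not preserve $\Gamma$, some prime clause has two negative disjuncts. This gives a gate with signs $(-;-)$, definable in variables $(c,-d)$.

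Conjoin the two gates and project out $d$. The result is definable in $(c,u,v)$ and has the three properties.

Finally, add the comparisons $u\le c$ and $v\le c$ to obtain $Q$. If $\Gamma$ is semilinear, the points $p^h$ and the box can be chosen rational, and then $\omega$ is rational. ∎

### Proof of Proposition 7

For $R\in\Gamma$ and $p,q\in R$, let
$$E_{R,p,q}=\{(\lambda,\mu)\in[0,1]^2: g_{\lambda,\mu}(p,q)\in R\},$$
and let $P$ be the intersection of all these closed sets. Each of them contains $(0,0)$ and $(1,1)$. The set $P$ obeys two rules.

1. If $(\lambda,\mu)\in P$, then $(1-\mu,1-\lambda)\in P$, because $g_{\lambda,\mu}(q,p)=g_{1-\mu,1-\lambda}(p,q)$.
2. If $(\lambda,\mu)\in P$ and $(a,b)\le(a',b')$ are in $P$, then $(a+\lambda(a'-a),\,b+\mu(b'-b))\in P$. To see this, apply $g_{\lambda,\mu}$ to $g_{a,b}(p,q)$ and $g_{a',b'}(p,q)$.

We first show that $P\subseteq\{0,1\}^2$. Suppose $(\lambda,\mu)\in P$ is not a corner. By mirror symmetry, assume $\mu\le\lambda$. By rule 1, we may also assume $0<\lambda<1$.

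Rule 2 with $(a,b)=(0,0)$ gives $(\lambda^j,\mu^j)\in P$ for all $j\ge1$. Rule 2 with $(a',b')=(1,1)$ then gives
$$\big(1-(1-\lambda^j)^k,\ 1-(1-\mu^j)^k\big)\in P\qquad(j,k\ge1).$$
Fix $\gamma>0$, take $k=\lceil\gamma\lambda^{-j}\rceil$ and let $j\to\infty$. The limit is $(1-e^{-\gamma},1-e^{-\gamma})$ if $\mu=\lambda$, and $(1-e^{-\gamma},0)$ if $\mu<\lambda$. As $P$ is closed, it contains the diagonal or the side $[0,1]\times\{0\}$. Then $\Gamma$ is of convex type, a contradiction.

Consequently $P$ misses the segment $\{1/2\}\times[0,1]$. By compactness, so does the intersection of finitely many sets $E_{R,p,q}$. Each of these is definable in the variables $(\lambda,-\mu)$, because each coordinate of $g_{\lambda,\mu}(p,q)$ is a constant or an increasing affine function of one of those variables.

Projecting the finite intersection on $\lambda$ gives a definable compact set that contains $0$ and $1$ but not $1/2$. Let $a$ be its largest element below $1/2$, and $b$ its smallest element above $1/2$. Intersecting with $[a,b]$ and rescaling defines $\{0,1\}$.

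If $\Gamma$ is semilinear, rational points are dense in its relations, so rational pairs $p,q$ suffice to define $P$. The numbers $a$ and $b$ are then rational. ∎

### Proof of Proposition 8

We work with realised assignments. Where needed, we add redundant tests so that every condition occurs in $f$.

A star is *on* if its centre is true. Otherwise all its conditions are false, and it is *off*. The *word* of a star that is on is the vector of truth values of $u_1,\dots,u_L$. The *pure state* with word $\alpha$ is the state with that word in which the centre and exactly one member of each pair are true.

A condition is *released* by $t\subseteq t_{\boldsymbol x}$ if its negation is not in $t$. Thus $t$ covers an assignment exactly when all its true conditions are released. In particular, covered states of different stars can be combined freely, and any star can be switched off. A star is *open* if $t$ covers a state in which it is on. This happens exactly when its centre and a member of each of its pairs are released, which can be read off $t$.

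If star $i$ is not open, let $t[i{:}\alpha]$ agree with $t$ on the other stars and release, in star $i$, exactly the true conditions of the pure state $\alpha$. In star $i$, it covers only the off state and that pure state. Its coverage is strictly larger than that of $t$.

**Item 1.** Let $f_0$ accept only the off state, and let $f_\alpha$ accept only the off state and the pure state $\alpha$. These are decision trees of size $O(L)$. An implicant test distinguishes $f_\alpha$ from $f_0$ only if the tested set covers exactly those two states. This holds for at most one $\alpha$ per test.

An algorithm making fewer than $2^L$ tests on $f_0$ therefore gives the same output on some $f_\alpha$. That output covers only the off state, so it is not a CPI-Xp for $f_\alpha$.

**Plan for items 2 and 3.** From an instance of a decision problem, we build in polynomial time a classifier with $f(\boldsymbol x)=1$ and the following properties.

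- **(A)** On a yes-instance, if $t$ is a wAXpc and star $i$ is not open, then some $t[i{:}\alpha]$ is a wAXpc.
- **(B)** If some wAXpc opens all stars, then the instance is a yes-instance.

Given any CPI-Xp, the answer is then yes exactly when it opens all stars.

**Item 2.** Take a 3-CNF formula with clauses $C_0,\dots,C_{r-1}$ over $L$ variables, and a prime $q$ with $r<q\le2r$. Use $q^2$ stars with $L$ pairs each, indexed by the points of the plane $\mathbb F_q^2$.

The tree tests the centres in a fixed order until it has found two stars that are on. If there are fewer than two, it accepts. If the line through the two stars has slope $h\in\{0,\dots,r-1\}$, it accepts exactly when at least one of their two words satisfies $C_h$. For any other direction, it accepts. Apart from redundant tests, the tree has $O(q^4)$ nodes.

For (A), let $\alpha$ satisfy the formula. Consider an assignment covered by $t[i{:}\alpha]$ in which star $i$ is on. If $i$ is the first or second star that is on, the tree accepts. Otherwise the tree behaves as it does with $i$ switched off. That assignment is covered by $t$, so it is accepted.

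For (B), choose a covered on state for each star, and suppose the formula is unsatisfiable. Each of the $q^2$ words falsifies a clause. Since $r<q$, some clause $C_h$ is falsified by the words of more than $q$ stars. The $q$ lines of slope $h$ partition the plane, so two of these stars lie on the same such line. The assignment in which only these two are on is covered and rejected, a contradiction.

**Item 3.** We reduce from deciding $\exists\alpha\,\forall\beta\in\{0,1\}^r\,\varphi(\alpha,\beta)$, where $\varphi$ is a nonempty 3-DNF formula. This problem is $\Sigma_2^p$-complete [Stockmeyer, 1976].

Use $2r$ stars, split into two groups of $r$. The word of star $i$ consists of an assignment $\alpha_i$ to the existential variables and one bit $e_{ij}$ for each other star $j$. When stars $i<j$ are both on, $i$ *beats* $j$ if $e_{ij}=e_{ji}$, and $j$ beats $i$ otherwise. The classifier accepts exactly when the following hold.

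- **(F1)** No pair has both its conditions true.
- **(F2)** No three stars that are on beat one another cyclically.
- **(F3)** For each group containing a star that is on, $\varphi(\alpha_i,\beta)$ holds. Here $i$ is the first such star of the group, and $\beta_h=1$ exactly when the $h$-th star of the other group is on and beaten by $i$.

By (F1), a wAXpc cannot release both members of a pair in an open star. Each open star therefore has a unique covered on state.

For (A), give star $i$ a word in which $\alpha_i$ is a witness for the formula, with the bits $e_{ij}$ chosen so that $i$ beats every open star. Consider a newly covered assignment, and compare it with the accepted assignment obtained by switching $i$ off.

- (F1) holds because the new state is pure.
- (F2) holds because no star beats $i$.
- In the group of $i$, either $i$ is the first star that is on, and $\varphi(\alpha_i,\beta)$ holds for every $\beta$, or the check (F3) is unchanged.
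- In the other group, the check (F3) is unchanged. Star $i$ is never beaten, so it contributes the bit $0$ whether it is on or off.

For (B), switch on all stars. By (F2), the resulting tournament is transitive, so some star $i$ beats all the others. Given any $\beta$, leave on only $i$ and those stars $h$ of the other group with $\beta_h=1$. This assignment is covered, so (F3) gives $\varphi(\alpha_i,\beta)$. Hence $\alpha_i$ is a witness.

It remains to express the classifier as an ensemble. Together, (F1) and (F2) are a conjunction of polynomially many trees $C_1,\dots,C_a$ of constant size.

For one group, (F3) is a disjunction with one tree per term of $\varphi$. That tree scans the group for its first star that is on, accepts if there is none, and otherwise evaluates the term by testing at most nine conditions. Distributing the conjunction over the two groups, (F3) becomes a disjunction of trees $D_1,\dots,D_b$, one per ordered pair of terms, each of size $O(r^2)$. So the classifier accepts exactly when
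$$b\sum_{k=1}^a C_k+\sum_{k=1}^b D_k\ \ge\ ab+1 .$$
Take $b$ copies of each $C_k$ and one copy of each $D_k$. Using the standard padding (see, e.g., [Audemard *et al.*, 2022]), add $ab+b$ trees constantly equal to $1$ and $2ab+1$ trees constantly equal to $0$. The majority vote of this forest is the displayed inequality. Replacing its $0$-leaves by $-1$ gives an equivalent boosted tree. ∎

### Proof of Theorems 1 and 2

The upper bounds of Theorem 1 follow from Propositions 1–3. For those of Theorem 2, use Propositions 4 and 5 as well. An implicant test for a decision tree amounts to one consistency test per leaf of the opposite class. For an ensemble, it is in coNP, since a counterexample can be chosen rational and of polynomial size.

For the lower bounds, suppose $\Gamma$ is not of median type. By Proposition 6 and mirror symmetry, we may assume that $Q$ is definable. Introduce one attribute for each condition of the required stars. For each pair, impose $Q$ on the attributes of the centre and of that pair, with fresh auxiliary attributes. Test the attribute of each star condition by $A>0$.

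By Proposition 6, the result is a star theory, of size linear in the number of pairs. It has a model in which all tested attributes are $0$, obtained by copying one fixed model of the definition of $Q$. Proposition 8 now applies, with $m=2L+1$ in item 1. For semilinear $\Gamma$, all the numbers used can be taken from a fixed finite set of rationals, so the reductions run in polynomial time.

If $\Gamma$ is not of convex type either, use Proposition 7 to restrict all tested attributes to $\{0,1\}$, and set the thresholds to $1/2$. The same assignments are then realised for every threshold vector in $(0,1)^m$, so all three lower bounds hold throughout that cube. ∎
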